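# Polynomially many supports certify second order conditions with a fixed margin in smooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sufficient conditions of Jiménez and Novo for a strict local minimum of order 2 require a support function, or a Lagrange multiplier, for each critical direction. We determine how many are needed and how hard it is to find them. Consider a finite-dimensional, twice Fréchet differentiable problem with $m$ objective and constraint components, whose gradients and Hessians at the given point have norm at most 1. Suppose that the conditions hold with margin $\alpha>0$; this margin includes a first order term unless the critical cone is a subspace. Then $(2m)^{O(1/\alpha^2)}$ multipliers serve all critical directions, whatever the number of variables and the ordering cone, and the order of the exponent is optimal. For rational data and polyhedral cones, the margin can be computed within $\varepsilon$, together with such multipliers, in time $(2m)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length. Under the gap exponential time hypothesis, the order of this exponent is optimal too. In particular, minimizing the maximum of arbitrarily many quadratic forms of norm at most 1 over the sphere has a polynomial time approximation scheme with additive error.

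*Keywords:* Vector optimization; Strict local minimum; Support function; Second order sufficient conditions; Polynomial time approximation scheme

## 1. Introduction

A sufficient optimality condition is useful to the extent that it can be verified. When the Lagrange multiplier is not unique, the second order conditions that come closest to being necessary allow it to vary with the critical direction. They then consist of infinitely many statements, one for each direction. Compactness reduces them to finitely many, but it gives neither their number nor a way of finding them.

Conditions of this type were developed by Hestenes [17], through support functions, and by Ben-Tal and Zowe [9]. Jiménez and Novo [18] introduced supports for vector problems and showed that they yield strict minimality of order 2. They treat both a support that changes with the direction and a single support for all directions. Reductions to a single multiplier, such as those based on Yuan's lemma [16,24], need special structure. The general condition is often set aside as unsuitable for algorithms [1,8], and its exact verification is NP-hard [20].

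The underlying problem is to minimize a maximum of indefinite quadratic forms over the sphere. For $m$ forms in $n$ variables, the exact methods of Barvinok [5] and of Grigoriev and Pasechnik [14] are polynomial for fixed $m$, the latter with cost $n^{O(m)}$. Semidefinite relaxation gives logarithmic approximation factors under positivity assumptions [21], and Barvinok and Rudelson [6] give a tractable sufficient condition for a quadratic system to be solvable. Covering nets give quasi-polynomial schemes for some related maximization problems [10].

In this paper we show that, for smooth normalized data and a fixed margin (Definition 2.3), polynomially many supports suffice, and their number does not depend on the number of variables (Theorem 4.1). For rational data and polyhedral cones they can be found in polynomial time (Theorem 4.4). This follows from an additive approximation scheme for the quadratic minimax problem with an unrestricted number of forms (Theorem 4.2). We know of no earlier polynomial time scheme for that problem. The bound on the number of supports has the optimal exponent up to a constant factor (Theorem 5.1), and so has the running time under the gap exponential time hypothesis (Theorem 5.2). Finally, we show that exponentially many supports may be needed for twice directionally differentiable objectives.

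The proof attaches a multiplier to each point of the unit ball, interior points included. That multiplier is valid on a cell determined by the low eigenvectors of its Hessian, and few cells cover the sphere however they are oriented. We borrow three ideas: random rounding of a semidefinite solution [21], enumeration in extreme eigenspaces [2], and the decrease of a squared distance as a measure of progress [13]. Multipliers whose Hessians have few negative eigenvalues are also central in the work of Arutyunov [4]. Our absolute constants are large, and no practical efficiency is claimed.

## 2. Notations and preliminaries

Let $X$ be a Euclidean space of dimension $n$, with norm $|\cdot|$ and closed unit ball $\mathbb B$. For a self-adjoint operator $B$, we write $\|B\|$ for its operator norm and $\operatorname{tr}B_-$ for the sum of the absolute values of its negative eigenvalues. The positive polar of a cone $P$ is $P^+$, and $\lambda y$ is the value of a functional $\lambda$ at $y$. The letters $c_0,c_1,\dots$ denote positive constants that do not depend on the problem.

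We consider the problem

$$\min\{f(x):x\in S\},\qquad S=\{x\in X: g(x)\in-K,\ h(x)=0\},\tag{2.1}$$

where $f$, $g$ and $h$ take values in $\mathbb R^p$, $\mathbb R^{p'}$ and $\mathbb R^{p''}$, and $K$ is a closed convex cone. The order in $\mathbb R^p$ is given by a closed convex pointed cone $D$ with nonempty interior. We set $\Phi=(f,g,h)$ and $m=p+p'+p''$. Except in Example 5.4, $\Phi$ is twice Fréchet differentiable at $x_0\in S$.

**Definition 2.1** [18]. The point $x_0$ is a *strict local minimum of order 2* if there is $a>0$ such that $\operatorname{dist}(f(x_0),f(x)+D)\ge a|x-x_0|^2$ for all $x\in S$ near $x_0$.

A *weak local support* is a pair $(\lambda,F)$, with $\lambda\in D^+$ and $F$ directionally differentiable at $x_0$, such that $F\le\lambda f$ on $S$ near $x_0$, $F(x_0)=\lambda f(x_0)$, and $dF(x_0,\cdot)\ge0$ on the contingent cone to $S$ at $x_0$. We say that it *serves* the direction $v$ if the second directional derivative $d^2F(x_0,v)$ exists and is positive.

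Put $P=D\times\operatorname{cl}\operatorname{cone}(K+g(x_0))\times\{0\}$ and

$$C=\{v:\nabla\Phi(x_0)v\in-P\},\quad \Gamma=\{\xi\in P^+:\|\xi\|_1\le1\},\quad \Lambda=\{\xi\in\Gamma:\xi\nabla\Phi(x_0)=0\}.$$

Thus $C$ is the critical cone and $\Lambda$ is the set of Fritz John multipliers of norm at most 1, zero included. Each $\xi=(\lambda,\mu,\nu)\in\Lambda$ gives the weak support $(\lambda,\xi\Phi)$, which serves $v$ exactly when $\xi\nabla^2\Phi(x_0)(v,v)>0$.

**Theorem 2.2** [18, Corollary 5.10]. *If every $v\in C\setminus\{0\}$ is served by some $\xi\in\Lambda$, then $x_0$ is a strict local minimum of order 2.*

The hypothesis is empty if $C=\{0\}$, so we assume $C\ne\{0\}$. After dividing $\Phi$ by a constant, we also assume that

$$|\nabla\Phi_i(x_0)|\le1,\qquad\|\nabla^2\Phi_i(x_0)\|\le1,\qquad i=1,\dots,m.\tag{2.2}$$

**Definition 2.3.** Let $X_0$ be the linear span of $C$. The *margin* of (2.1) at $x_0$ is

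$$\alpha=\min_{v\in X_0,\ |v|=1}\ \max\Big\{\max_{\xi\in\Gamma}\xi\nabla\Phi(x_0)v,\ \max_{\xi\in\Lambda}\xi\nabla^2\Phi(x_0)(v,v)\Big\}.$$

Both inner maxima lie in $[0,1]$, and the first vanishes exactly on $C$. Hence the hypothesis of Theorem 2.2 holds if and only if $\alpha>0$. If $C$ is a subspace, the first term disappears.

**Remark 2.4.** Suppose that $S=X$, that $D=\mathbb R^p_+$ with the maximum norm on $\mathbb R^p$, and that $C$ is a subspace. Then the margin measures the best constant in Definition 2.1:

$$\liminf_{x\to x_0}\frac{\operatorname{dist}(f(x_0),f(x)+D)}{|x-x_0|^2}=\frac\alpha2.$$

Indeed, the numerator equals $\max_{\lambda\in\Gamma}\lambda(f(x)-f(x_0))$. Limit directions of sequences with bounded quotient are critical, so Taylor's formula for $\lambda f$, $\lambda\in\Lambda$, gives "$\ge$". Conversely, let $v\in C$ attain $\alpha$. Linear programming duality gives $w$ with $\nabla f_i(x_0)w+\nabla^2f_i(x_0)(v,v)\le\alpha$ for all $i$. The arc $x_0+\tau v+\tau^2w/2$ then gives "$\le$".

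We close the section with two elementary lemmas.

**Lemma 2.5.** *The set $\mathcal Z_j=\{z\in\mathbb Z^j:|z|\le\frac32\sqrt j\}$ has at most $8^j$ elements. For each $a\in\mathbb R^j\setminus\{0\}$ there is $z\in\mathcal Z_j$ such that*

(i) *$z_la_l>0$ whenever $z_l\neq0$;*

(ii) *$\langle z,a\rangle\ge\frac12\sqrt j\,|a|$;*

(iii) *if $|a|^2\ge j$, then $|a-z|^2\le|a|^2-\frac34j$.*

**Proof.** The cardinality is at most $e^{9j/8}\big(\sum_{k\in\mathbb Z}e^{-k^2/2}\big)^j\le8^j$.

Let $z$ be obtained by rounding each coordinate of $\hat a=\sqrt j\,a/|a|$ to a nearest integer. Then (i) holds and $|z-\hat a|\le\frac12\sqrt j$, which gives $z\in\mathcal Z_j$ and (ii). If $|a|\ge\sqrt j$, then $|a-z|\le|a|-\frac12\sqrt j$, and squaring gives (iii). □

**Lemma 2.6.** *Let $\ell\ge\ln(2m+2)$ and $t\ge2\ell$, and let $\zeta$ be a standard Gaussian vector in $X$. For $i=0,\dots,m$ let*

$$W_i=\langle M_i\zeta,\zeta\rangle-\operatorname{tr}M_i+\langle a_i,\zeta\rangle,$$

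*where $M_i$ is self-adjoint, $\|M_i\|\le1/t$, $\operatorname{tr}M_i^2\le2/t$ and $|a_i|^2\le4/t$. Then $\mathbb E\max_i|W_i|\le6\sqrt{\ell/t}$.*

**Proof.** For a scalar standard Gaussian $\zeta_1$, $|\mu|\le1/4$ and $a\in\mathbb R$,

$$\mathbb E\,e^{\mu(\zeta_1^2-1)+a\zeta_1}=\frac{e^{-\mu}}{\sqrt{1-2\mu}}\exp\frac{a^2}{2(1-2\mu)}\le e^{2\mu^2+a^2}.$$

Diagonalizing $M_i$, we get $\mathbb E\,e^{\pm\tau W_i}\le e^{8\tau^2/t}$ for $0<\tau\le t/4$. Summing over $i$ and both signs, Jensen's inequality gives $\mathbb E\max_i|W_i|\le\ell/\tau+8\tau/t$. Take $\tau=\sqrt{\ell t/8}$, which is at most $t/4$. □

## 3. Multipliers and their cells

Throughout this section,

$$q_i(x)=\langle A_ix,x\rangle+\langle b_i,x\rangle,\qquad\|A_i\|+|b_i|\le1,\qquad i=1,\dots,m,\tag{3.1}$$

with $A_i$ self-adjoint. Let $\Omega$ be a nonempty compact convex subset of $\{\omega\in\mathbb R^m:\|\omega\|_1\le1\}$. We write $A(\omega)=\sum\omega_iA_i$, $b(\omega)=\sum\omega_ib_i$ and

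$$\theta=\min_{|v|=1}\max_{\omega\in\Omega}\omega q(v).$$

We fix $\ell=\lceil\log_2(2m+2)\rceil$ and an integer $t\ge2\ell$.

**Definition 3.1.** For $x\in\mathbb B$, $\omega\in\Omega$ and $s\in[-4,4]$, let

$$\psi_x(\omega,s)=\omega q(x)+s(|x|^2-1)-\frac1t\operatorname{tr}\big(A(\omega)+sI\big)_-.$$

This is the Lagrangian at $x$, less a charge for its negative curvature. Since $-\frac1t\operatorname{tr}B_-=\min\{\operatorname{tr}(B\Sigma):0\preceq\Sigma\preceq I/t\}$, we have

$$\psi_x(\omega,s)=\min_{0\preceq\Sigma\preceq I/t}\Big[\sum_i\omega_i\big(q_i(x)+\operatorname{tr}(A_i\Sigma)\big)+s\big(|x|^2+\operatorname{tr}\Sigma-1\big)\Big].\tag{3.2}$$

In particular, $\psi_x$ is concave. The next proposition shows that its maximum is never much below $\theta$, at any point of the ball.

**Proposition 3.2.** *For every $x\in\mathbb B$,*

$$\max_{\Omega\times[-4,4]}\psi_x\ge\theta-12\sqrt{\ell/t}.$$

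**Proof.** The bracket in (3.2) is affine in $(\omega,s)$ and affine in $\Sigma$, and both range over compact convex sets. By the minimax theorem there is $\Sigma$, with $0\preceq\Sigma\preceq I/t$, such that

$$\max\psi_x=\max_{\omega\in\Omega}\omega\bar q+4\kappa,\qquad\bar q_i=q_i(x)+\operatorname{tr}(A_i\Sigma),\qquad\kappa=\big||x|^2+\operatorname{tr}\Sigma-1\big|.\tag{3.3}$$

We have $\operatorname{tr}\Sigma\le1+\kappa$, so $|\bar q_i|\le2+\kappa$. If $\kappa>1$, then $\max\psi_x\ge3\kappa-2>1\ge\theta$ and we are done. Assume therefore that $\kappa\le1$, so that $\operatorname{tr}\Sigma\le2$.

Add the form $q_0(x)=|x|^2$, with $A_0=I$ and $b_0=0$, and define $\bar q_0$ accordingly. Let $y=x+\Sigma^{1/2}\zeta$. Then $q_i(y)-\bar q_i$ is the variable $W_i$ of Lemma 2.6 for

$$M_i=\Sigma^{1/2}A_i\Sigma^{1/2},\qquad a_i=\Sigma^{1/2}(2A_ix+b_i).$$

Here $\|M_i\|\le1/t$, $\operatorname{tr}M_i^2\le\|\Sigma\|\operatorname{tr}\Sigma\le2/t$ and $|a_i|^2\le4/t$. Hence some realization $y$ satisfies

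$$|q_i(y)-\bar q_i|\le\delta:=6\sqrt{\ell/t},\qquad i=0,\dots,m.$$

Write $y=\rho v$ with $\rho\ge0$ and $|v|=1$. The case $i=0$ gives $|\rho^2-1|\le\kappa+\delta$. Since $|\rho-1|\le|\rho^2-1|$, (3.1) yields $|q_i(v)-q_i(y)|\le\kappa+\delta$. Consequently,

$$\theta\le\max_{\omega\in\Omega}\omega q(v)\le\max_{\omega\in\Omega}\omega\bar q+\kappa+2\delta\le\max\psi_x+2\delta.\qquad\square$$

We now describe the directions on which a multiplier chosen at $x$ remains valid.

**Definition 3.3.** A *frame* consists of a unit vector $u_0$ and an ordered orthonormal basis $u_1,\dots,u_n$ of $X$. The *cell* of a point $x$ with respect to a frame is the set of all $v\in X$ such that

$$\langle v-x,u_0\rangle^2\le\frac1t,\qquad\sum_{i=1}^j\langle v-x,u_i\rangle^2\le\frac jt,\quad j=1,\dots,n.\tag{3.4}$$

Given $(x,\omega,s)$, put $B=A(\omega)+sI$ and $d=2Bx+b(\omega)$. A frame is *adapted* to $(x,\omega,s)$ if $d\in\mathbb Ru_0$ and $u_1,\dots,u_n$ are eigenvectors of $B$ in nondecreasing order of their eigenvalues.

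**Proposition 3.4.** *If a unit vector $v$ lies in the cell of $x\in\mathbb B$ for a frame adapted to $(x,\omega,s)$, then*

$$\omega q(v)\ge\psi_x(\omega,s)-10/\sqrt t.$$

**Proof.** Let $w=v-x$. Expanding $\omega q(\cdot)+s(|\cdot|^2-1)$ at $x$ and using $|v|=1$, we obtain

$$\omega q(v)=\omega q(x)+s(|x|^2-1)+\langle d,w\rangle+\langle Bw,w\rangle.$$

As $|d|\le10$, we have $\langle d,w\rangle\ge-10/\sqrt t$.

Let $\beta_j=\max\{0,-\langle Bu_j,u_j\rangle\}$ and $\beta_{n+1}=0$. This sequence is nonincreasing. Summation by parts and (3.4) give

$$-\langle Bw,w\rangle\le\sum_{j=1}^n(\beta_j-\beta_{j+1})\sum_{i=1}^j\langle w,u_i\rangle^2\le\frac1t\sum_{j=1}^nj(\beta_j-\beta_{j+1})=\frac1t\operatorname{tr}B_-.$$

The result follows. □

To cover the sphere by few cells we build a tree. Each node carries a point $x\in\mathbb B$, a frame and an integer *cost*. The root has point $0$ and cost $0$. The *steps of weight $j$* at a node are the vectors

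$$t^{-1/2}(z_1u_1+\dots+z_ju_j),\qquad z\in\mathcal Z_j,\quad1\le j\le n.$$

The vectors $\pm t^{-1/2}u_0$ are two further steps of weight 1. Since $\mathcal Z_1$ has three elements, there are at most $8^j$ steps of each weight $j$.

A node with point $x$ and cost $J$ has one child for each step $e$ of weight $j\le2t-J$. The cost of this child is $J+j$. Its point is any point of $\mathbb B$ within distance $1/(16t)$ of the projection of $x+e$ onto $\mathbb B$.

**Lemma 3.5.** *However the frames are chosen, the tree has at most $256^t$ nodes, and the cells of its nodes cover the unit sphere.*

**Proof.** An integer $J\ge1$ is an ordered sum of positive integers in $2^{J-1}$ ways. Thus at most $2^{J-1}8^J$ nodes have cost $J$. Adding these bounds for $J\le2t$, and counting the root, gives the first assertion.

Let $|v|=1$. Among the nodes whose point and cost satisfy

$$|v-x|^2\le1-\frac J{2t},\tag{3.5}$$

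choose one with the largest cost. This is possible because the root satisfies (3.5).

Suppose that $v$ is not in the cell of this node. Apply Lemma 2.5(iii) to the coordinates of $\sqrt t\,(v-x)$ that occur in a violated inequality of (3.4). We obtain a step $e$ of some weight $j\ge1$ with

$$0\le|v-x-e|^2\le1-\frac J{2t}-\frac{3j}{4t}.$$

Hence $J+j\le2t$, so the corresponding child exists. Projection onto $\mathbb B$ does not increase the distance to $v$. A further displacement of at most $1/(16t)$ inside $\mathbb B$ increases the squared distance by at most $1/(4t)$. The child therefore satisfies (3.5) with cost $J+j$, contrary to the choice of $J$. □

**Theorem 3.6.** *For every $\varepsilon\in(0,1]$ there is a set $\Omega'\subset\Omega$ with at most $(2m)^{c_0/\varepsilon^2}$ elements such that*

$$\max_{\omega\in\Omega'}\omega q(v)\ge\theta-\varepsilon\qquad\text{whenever }|v|=1.\tag{3.6}$$

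**Proof.** Take $t=\lceil625\ell/\varepsilon^2\rceil$, so that $1/\sqrt t\le\sqrt{\ell/t}\le\varepsilon/25$. At each node, with point $x$, choose $(\omega,s)\in\Omega\times[-4,4]$ that maximizes $\psi_x$ within $\varepsilon/25$, and use a frame adapted to $(x,\omega,s)$.

Let $\Omega'$ consist of the chosen $\omega$, and let $\hat\theta$ be the least of the values $\psi_x(\omega,s)$ at the nodes. Proposition 3.2 gives the first inequality below. Proposition 3.4 and Lemma 3.5 give the second:

$$\theta-\frac{13\varepsilon}{25}\le\hat\theta\le\min_{|v|=1}\max_{\omega\in\Omega'}\omega q(v)+\frac{10\varepsilon}{25}\le\theta+\frac{10\varepsilon}{25}.\tag{3.7}$$

This proves (3.6). Finally, $\ell\le3\log_2(2m)$, so $256^t\le(2m)^{c_0/\varepsilon^2}$ for a suitable $c_0$. □

## 4. Second order sufficient conditions and their verification

We first bound the number of supports needed in Theorem 2.2.

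**Theorem 4.1.** *Assume* (2.2), *let $\alpha$ be the margin of* (2.1) *at $x_0$, and let $\varepsilon\in(0,1]$. There is a set $\Lambda'\subset\Lambda$ with at most $(2m)^{c_1/\varepsilon^2}$ elements such that*

$$\max_{\xi\in\Lambda'}\xi\nabla^2\Phi(x_0)(v,v)\ge(\alpha-\varepsilon)|v|^2,\qquad\forall v\in C.\tag{4.1}$$

*In particular, if the hypothesis of Theorem 2.2 holds, then at most $(2m)^{4c_1/\alpha^2}$ supports serve all nonzero critical directions.*

**Proof.** Apply Theorem 3.6 on $X_0$ to the $2m$ polynomials

$$q(v)=\big(\nabla\Phi(x_0)v,\ \nabla^2\Phi(x_0)(v,v)\big)$$

and to the set

$$\Omega=\{(\xi',\xi)\in P^+\times P^+:\ \xi\nabla\Phi(x_0)=0,\ \|\xi'\|_1+\|\xi\|_1\le1\}.\tag{4.2}$$

This set is the convex hull of $\Gamma\times\{0\}$ and $\{0\}\times\Lambda$, so $\theta=\alpha$.

Let $\Lambda'$ consist of the second components of the elements of $\Omega'$. For $v\in C$ and $\xi'\in P^+$ we have $\xi'\nabla\Phi(x_0)v\le0$. Thus (3.6) implies (4.1), with $c_1=2c_0$. For the last assertion take $\varepsilon=\alpha/2$. □

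No constraint qualification is used, and the cones need not be polyhedral. For comparison, a net in $\Lambda$ gives a bound exponential in $m$. Sampling with matrix concentration inequalities [23] gives an exponent containing an additional factor $\log n$.

The construction is effective, because each node requires only a concave maximization and a diagonalization. In what follows, time means the number of bit operations, and $\varepsilon\in(0,1]$ is a rational part of the input.

**Theorem 4.2.** *Let $X=\mathbb R^n$ and let the polynomials* (3.1) *have rational coefficients. Let $\Omega$, as in Section 3, be given as the projection of a polyhedron defined by rational inequalities. A deterministic algorithm computes $\theta$ within $\varepsilon$, together with a set $\Omega'$ as in Theorem 3.6, in time $(2m)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.*

**Proof.** We build the tree in the proof of Theorem 3.6. The tolerance $1/(16t)$ allows every point to be stored as a rational vector with $O(\log(nt))$ bits per coordinate, regardless of its depth.

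At such a point, the formula for $\psi_x$ defines a concave function on all of $\mathbb R^{m+1}$. It is Lipschitz for the norm $\|\cdot\|_1$ with constant $O(n)$, and it can be evaluated to any prescribed precision in polynomial time. The ellipsoid method [15, Theorem 4.3.13], applied in the affine hull of the rational polytope $\Omega\times[-4,4]$, gives an almost feasible, almost optimal pair in polynomial time. Moving it slightly towards a relative interior point gives a feasible rational pair $(\omega,s)$ that is optimal within $\varepsilon/25$.

The matrix $B$ and the vector $d$ are then rational. The eigenvalues and eigenspaces of a rational matrix can be computed exactly, in terms of algebraic numbers, in polynomial time [11]. After orthonormalization, an adapted frame can therefore be approximated as accurately as is needed to place the children within their tolerance.

The work per node is polynomial in $t$ and the input length, and there are at most $256^t$ nodes. We output $\Omega'$ and an approximation of $\hat\theta$ within $\varepsilon/25$. The required accuracy follows from (3.7). □

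**Remark 4.3.** If $\Omega$ is the standard simplex, then $\theta=\min_{|v|=1}\max_iq_i(v)$. Minimization over the ball reduces to this case by adding one variable, and a constant term $c$ can then be written as $c|v|^2$. Theorem 4.2 thus also gives an additive approximation scheme for the optimal value of the nonconvex minimax trust region problem, with any number of normalized quadratic objectives.

**Theorem 4.4.** *Let $X=\mathbb R^n$, let $D$ and $K$ be defined by finitely many rational linear inequalities, and let $g(x_0)$, $\nabla\Phi(x_0)$ and $\nabla^2\Phi(x_0)$ be rational. Assume* (2.2). *A deterministic algorithm computes a number $\hat\alpha$ with $|\hat\alpha-\alpha|\le\varepsilon$, and a set $\Lambda'\subset\Lambda$ satisfying* (4.1), *in time $(2m)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.*

**Proof.** The set (4.2) is the projection of a rational polyhedron of polynomial size, and $X_0$ can be found by linear programming. Express the polynomials in the proof of Theorem 4.1 in an orthonormal basis of $X_0$. Approximate them by rational ones within $\varepsilon/4$ in the norm $\|A\|+|b|$. Halve the approximations, so that (3.1) holds, and apply Theorem 4.2 with accuracy $\varepsilon/4$.

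After doubling, the error in the value is at most $\varepsilon/4+\varepsilon/2$. The loss in (3.6) for the original polynomials is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. Now (4.1) follows as before. □

If $\hat\alpha>\varepsilon$, then $\alpha>0$ and $x_0$ is a strict local minimum of order 2. This happens whenever $\alpha>2\varepsilon$. Trying $\varepsilon=1/2,1/4,\dots$ gives the following consequence.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, if the hypothesis of Theorem 2.2 holds, then it can be verified, without prior knowledge of $\alpha$, in time $(2m)^{O(1/\alpha^2)}$ times a fixed polynomial in the input length.*

## 5. Sharpness of the results

Except in Remark 5.3, the problems in this section are unconstrained, with $D=\mathbb R^p_+$ and $x_0=0$. For such problems, general supports do no better than multipliers. Indeed, a weak local support $(\lambda,F)$ satisfies $0\le dF(0,v)\le\lambda\nabla f(0)v$ for all $v$. Hence $\lambda\nabla f(0)=0$ and $dF(0,\cdot)=0$, and so $d^2F(0,v)\le\lambda\,d^2f(0,v)$ whenever these derivatives exist.

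**Theorem 5.1.** *Let $0<\varepsilon\le1/200$ and $p\ge\varepsilon^{-4}$. There is a problem with $p$ quadratic objectives satisfying* (2.2), *whose critical cone is a subspace and whose margin is at least $\varepsilon$, for which at least $p^{c_2/\varepsilon^2}$ weak local supports are needed to serve all nonzero critical directions.*

**Proof.** Let $k=\lfloor(200\varepsilon)^{-2}\rfloor$, $r=\lfloor\log_8\sqrt p\rfloor$ and $U=\frac2{3\sqrt r}\mathcal Z_r$. By Lemma 2.5, $U$ lies in the unit ball and $\max_{a\in U}\langle a,y\rangle\ge|y|/3$ for all $y\in\mathbb R^r$.

Let $X$ consist of the pairs $(v,y)$, where $v=(\tau,u_1,\dots,u_k)\in\mathbb R\times(\mathbb R^r)^k$ and $y\in\mathbb R^k$ satisfies $\sum y_i=0$. For $i\le k$ and $a\in U$ define

$$Q_{i,a}=\tau\langle a,u_i\rangle-\frac{|v|^2}{200\sqrt k},\qquad R_{i,a}=\tau\langle a,u_i\rangle-\frac{|v|^2}{2\sqrt k},\qquad T_\pm=\pm(\tau^2-|u|^2).$$

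The objectives are $y_i+\frac12Q_{i,a}$, $\frac12R_{i,a}$ and $\frac12T_\pm$. There are at most $4k8^r\le p$ of them, and we repeat $\frac12T_+$ to reach $p$. Condition (2.2) holds and $C=\{y=0\}$. A weight vector $\lambda\ge0$ annihilates $\nabla f(0)$ if and only if the total weight of the objectives $y_i+\frac12Q_{i,a}$, $a\in U$, is the same for every $i$.

We first estimate the margin. Let $|v|=1$. If $|\tau^2-|u|^2|\ge1/2$, one of $T_\pm$ is at least $1/2$. Otherwise $|\tau|\ge1/2$ and $|u|\ge1/2$. If then $|u_i|\ge4/\sqrt k$ for some $i$, some $R_{i,a}$ is at least $1/(6\sqrt k)$. In the remaining case $\sum_i|u_i|\ge|u|^2\sqrt k/4\ge\sqrt k/16$, and suitable $a_i\in U$ give

$$\frac1k\sum_iQ_{i,a_i}(v)\ge\Big(\frac1{96}-\frac1{200}\Big)\frac1{\sqrt k}\ge\frac1{200\sqrt k}.$$

Thus $\alpha\ge\varepsilon$.

Now choose $\sigma_1,\dots,\sigma_k$ independently and uniformly in $\{\pm r^{-1/2}\}^r$. Consider the unit critical direction with $\tau=1/\sqrt2$ and $u_i=\sigma_i/\sqrt{2k}$. There $T_\pm=0$ and all $R_{i,a}\le0$. A fixed multiplier can serve this direction only if

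$$\sum_i\langle a_i,\sigma_i\rangle>\frac k{100},$$

where the $a_i\in\operatorname{conv}U$ are the averages determined by its weights. By Hoeffding's inequality, this has probability at most $e^{-kr/20000}$. Hence at least $e^{kr/20000}\ge p^{c_2/\varepsilon^2}$ supports are needed. □

For the running time we use the following problem, which depends on a constant $\gamma>0$.

(G) *Given a rational symmetric $N\times N$ matrix $H$ with $\|H\|\le1$ and a rational $\kappa\in[-1,1]$, all numbers having $O(\log N)$ bits, distinguish between the cases*

$$\min_{\sigma\in\{\pm1\}^N}\langle H\sigma,\sigma\rangle\le\kappa N\qquad\text{and}\qquad\min_{\sigma\in\{\pm1\}^N}\langle H\sigma,\sigma\rangle\ge(\kappa+\gamma)N.$$

It contains the gap version of the maximum cut problem in graphs of bounded degree, so it is NP-hard for some $\gamma$ [3,22].

The gap exponential time hypothesis (Gap-ETH) [12,19] asserts that exponential time is needed to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates some fixed positive fraction of the clauses. By the linear size reductions of [22], it implies that (G) cannot be solved in time $O(2^{\beta N})$, for some $\gamma,\beta>0$.

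**Theorem 5.2.** *Assume Gap-ETH. There are $c_3,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, no deterministic algorithm computes the margin within $\varepsilon$ in time $O(\mathcal L^{c_3/\varepsilon^2})$, where $\mathcal L$ is the input length. This holds even for unconstrained problems whose objectives are quadratic forms satisfying* (2.2).

**Proof.** Fix $\eta\in(0,1/2]$ with $\gamma/8-34\sqrt\eta>\eta$. For $\varepsilon\le\eta/3$ let $k=\lfloor\eta/(3\varepsilon)\rfloor^2$.

Pad a large instance of (G) with zero rows and columns so that $N=kr$, with $r$ a perfect square. This at most doubles $N$. After rescaling $\kappa$, the gap is at least $\gamma/2$.

For $v=(\tau,u_1,\dots,u_k)\in\mathbb R\times(\mathbb R^r)^k$, take as objectives one half of each of the forms

$$\pm(\tau^2-|u|^2),\qquad E=\langle Hu,u\rangle-\kappa\tau^2,\qquad R_{i,z}=\frac{\tau\langle z,u_i\rangle-\tau^2\|z\|_1/\sqrt N}{3\sqrt r},$$

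where $i\le k$ and $z\in\mathcal Z_r$. These forms are rational and have norm at most 1. In the first case of (G), all of them are nonpositive at some vector $(1,\sigma/\sqrt N)$, so $\alpha=0$.

In the second case we claim that $\alpha>\eta/\sqrt k\ge3\varepsilon$. Suppose instead that all the forms are at most $\eta/\sqrt k$ at a unit vector $v$. Then $\tau^2\ge1/4$, and we may assume $\tau\ge1/2$. Let $\bar u$ be the projection of $u$ onto the cube $[-\tau/\sqrt N,\tau/\sqrt N]^N$, and let $e=u-\bar u$.

Apply Lemma 2.5 to a nonzero block $e_i$. By (i), the resulting $z$ satisfies $\langle z,\bar u_i\rangle=\tau\|z\|_1/\sqrt N$. By (ii),

$$R_{i,z}(v)=\frac{\tau\langle z,e_i\rangle}{3\sqrt r}\ge\frac{|e_i|}{12}.$$

It follows that $|e|\le12\eta$. If $\hat u$ is a vertex of the cube nearest to $\bar u$, then

$$|\hat u-\bar u|^2\le\tau^2-|\bar u|^2\le\eta+2|e|\le25\eta.$$

Therefore $|u-\hat u|\le17\sqrt\eta$, and $E(v)\ge\tau^2\gamma/2-34\sqrt\eta>\eta$. This contradiction proves the claim.

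An approximation of $\alpha$ within $\varepsilon$ thus solves (G). For fixed $k$ and large $N$, the problem has length at most $16^r=2^{4N/k}$ and can be written down in that time. Since $\varepsilon^{-2}\le36k/\eta^2$, we have $\mathcal L^{c_3/\varepsilon^2}\le2^{144c_3N/\eta^2}$. For sufficiently small $c_3$ and $\varepsilon_0$, the supposed algorithm would contradict the lower bound for (G). □

**Remark 5.3.** The first order term of the margin cannot be omitted from Theorem 4.4 unless P = NP. In the construction above, replace the objectives $\frac12R_{i,z}$ by the linear constraints $\frac12(\pm u^{(l)}-\tau/\sqrt N)\le0$, one pair for each coordinate $u^{(l)}$ of $u$. All multipliers of these constraints vanish, and $e=0$ on the critical cone. The same argument shows that

$$\min_{v\in C,\ |v|=1}\ \max_{\xi\in\Lambda}\xi\nabla^2\Phi(x_0)(v,v)$$

is $0$ in the first case of (G) and exceeds $\eta$ in the second. Approximating this quantity within some fixed positive error is therefore NP-hard, even with three objectives.

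Lastly, we show that Theorem 4.1 does not extend to the twice directionally differentiable functions of [18].

**Example 5.4.** Let $v=(v_\sigma)$ be indexed by $\sigma\in\{\pm1\}^k$, and let $y\in\mathbb R^k$ satisfy $\sum y_i=0$. Consider the $p=2k$ objectives $y_i+\frac12\varphi_{i,\pm}(v)$, where $\varphi_{i,\pm}(0)=0$ and

$$\varphi_{i,\pm}(v)=\pm\sum_\sigma\sigma_iv_\sigma^2+\frac32|v|^2-\frac2{|v|^2}\sum_\sigma v_\sigma^4.$$

Their gradients are Lipschitz with an absolute constant. Their second directional derivatives at $0$ are the functions $\varphi_{i,\pm}$, and $C=\{y=0\}$.

If $|v|=1$ and $\sigma$ maximizes $v_\sigma^2$, then for every $i$,

$$\varphi_{i,\sigma_i}(v)\ge(2v_\sigma^2-1)+\tfrac32-2v_\sigma^2=\tfrac12.$$

The average of these $k$ objectives has zero gradient at $0$, so the sufficient condition of [18, Corollary 5.4] holds with margin at least $1/2$.

On the other hand, a fixed support can serve the coordinate direction indexed by $\sigma$ only if $\langle a,\sigma\rangle>k/2$, where $a\in[-1,1]^k$ is determined by its weights. By Hoeffding's inequality, this holds for at most a fraction $e^{-k/8}$ of the indices. Hence at least $e^{p/16}$ supports are needed.
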